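\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Heavy Ball Momentum Accelerates the Sampling Kaczmarz Motzkin Method without Replacement for Linear Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy ball momentum speeds up the \textit{Sampling Kaczmarz Motzkin} (SKM) method in experiments, but the rates proved for it on linear inequalities are no better than those without momentum. We prove that constant momentum does accelerate SKM after one change: a selected row is not sampled again until every row has been selected. Consider a consistent system of $m$ inequalities with Hoffman constant $L$, and let $\kappa=\|A\|^2L^2$. With parameters chosen from $\kappa$, $\|A\|$ and $m$, the method halves the expected squared residual every $O(m\kappa^{7/8})$ iterations, for every sample size $\beta$ and with an absolute constant. If the constant may depend on $m$, the exponent $7/8$ can be replaced by any number above $3/4$. This is the exact exponent of the fully greedy method: for $\beta=m$, even $m\ge4$ and rows that need not be normalized, no constant parameters achieve an exponent below $3/4$. Sampling without replacement does not explain the acceleration by itself, since in the same setting an adversarial order forces the exponent $1$. The proofs show that Motzkin's preference for large violations can, to leading order, only remove energy from the heavy ball.
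\end{abstract}

\noindent\textbf{Keywords:} Kaczmarz Method $\cdot$ Motzkin Method $\cdot$ Linear Feasibility $\cdot$ Heavy Ball Momentum $\cdot$ Sampling without Replacement $\cdot$ Acceleration.

\section{Introduction}
We study the \textit{Linear Feasibility} (LF) problem of finding $x$ with
\begin{align}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m .
\end{align}
Row-action methods for \eqref{eq:lf} go back to Kaczmarz \cite{kac}, Agmon \cite{agmon}, and Motzkin and Schoenberg \cite{ms}. Strohmer and Vershynin \cite{sv} proved a linear rate for random row selection on equations, and Leventhal and Lewis \cite{ll} extended it to inequalities. De Loera, Haddock and Needell \cite{dhn} joined random and greedy selection in the SKM method. These guarantees are quadratic in the Hoffman constant.

Morshed and Noor-E-Alam \cite{mskm} added Polyak's heavy ball term \cite{polyak} to SKM. Their \textit{Momentum SKM} (MSKM) method is faster than SKM in their experiments, and they prove that it converges linearly. Their contraction factors, however, are best at zero momentum. This leaves open whether constant heavy ball momentum can improve the order of convergence of a Kaczmarz-Motzkin method for inequalities.

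There are reasons to doubt it. Heavy ball momentum need not improve on the stochastic gradient method when single samples are drawn independently \cite{kidambi}. Even with exact gradients it does not accelerate on the class of smooth strongly convex functions \cite{gtd}, already in one variable \cite{oned}. Greedy selection adds a third difficulty, because the selected row is a discontinuous function of the iterate.

We show that the answer is positive for every sample size, provided that the rows are selected without replacement. The update formula and the greedy choice within the sample are those of MSKM. There are no restarts, look-ahead points or auxiliary sequences. We make no claim about MSKM with replacement.

\paragraph{Outline} Section \ref{sec:contr} reviews earlier methods and lists our results. Section \ref{sec:tech} contains two technical lemmas. Section \ref{sec:main} states the algorithm and the theorems, and Section \ref{sec:conc} concludes. The lemmas are proved in Appendix 1, the upper bounds in Appendix 2 and the lower bounds in Appendix 3.

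\paragraph{Notation} The rows of $A$ are $a_i^T$. The feasible region is $P$, the projection onto it is $\cP$, and $d(x,P)=\|x-\cP(x)\|$. The norm $\|\cdot\|$ is Euclidean or spectral, and $t^+=\max\{t,0\}$. We call $a_i^Tx-b_i$ the residual of row $i$ and write
\[
f_i(x)=\tfrac12\big((a_i^Tx-b_i)^+\big)^2,\qquad f(x)=\sum\nolimits_i f_i(x).
\]
Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Kaczmarz-Motzkin type Methods \& Our Contributions}\label{sec:contr}

\paragraph{SKM and MSKM} At iteration $k$, MSKM draws $\beta$ rows at random, selects the row $i^*$ with the largest residual among them, and sets
\begin{align}\label{eq:upd}
x_{k+1}=x_k-\delta\,(a_{i^*}^Tx_k-b_{i^*})^+a_{i^*}+\gamma\,(x_k-x_{k-1}).
\end{align}
Here $\delta>0$ is the projection parameter and $0\le\gamma<1$ is the momentum parameter. For unit rows, \eqref{eq:upd} is the update of \cite{mskm}. We use the same formula for arbitrary rows. The case $\gamma=0$ is SKM, which for unit rows and $\delta=1$ halves $\E[d(x_k,P)^2]$ in $O(mL^2)$ iterations \cite{dhn}.

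\paragraph{Heavy Ball Momentum} For equations, Loizou and Richt\'arik \cite{lr} obtained an accelerated rate for the expected iterate. Mean square acceleration is known for quadratics with mini-batches \cite{bcw,gd}. With full gradients and a Lipschitz Hessian, the preprint \cite{verlet} obtains $O(\kappa^{3/4})$ iterations when the smoothness constants and the initial gap are fixed. Our $f$ has a discontinuous Hessian. Shaw and Whalley \cite{sw} view momentum with random reshuffling as a splitting integrator and use this to bound its bias. Their orders do not depend on the iterates, whereas ours do for $\beta\ge2$.

\paragraph{Other accelerated methods} Different updates give better exponents. Examples are the accelerated Kaczmarz method for equations \cite{lw} and the restarted fast gradient method, which solves \eqref{eq:lf} with $O(\kappa^{1/2})$ passes over $A$ per halving \cite{nng}. We do not improve on these. Our subject is the update \eqref{eq:upd}.

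\paragraph{Ideas used} Corrected energies come from the backward error analysis of symplectic integrators \cite{hlw}. The cross term in our Lyapunov function is standard under quadratic growth, see \cite{adlr}. The first two parts of Lemma \ref{lem:order} are a conservation law of the kind used in scheduling \cite{sy}. The counting step in the proof of Theorem \ref{th:fixed} is an approximate, elementary relative of non-Zeno results for piecewise linear systems \cite{cps}.

\subsection{Summary of Our Contributions}
We call the method without replacement \textit{Sweeping MSKM} (SMSKM). Table \ref{tab} collects the results.

\paragraph{Acceleration for every sample size} The exponent of $\kappa$ drops below $1$, with constants independent of $m$, $n$ and $\beta$ (Theorem \ref{th:free}). We know of no earlier bound of this kind for a greedy method with constant heavy ball momentum on inequalities.

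\paragraph{The exact exponent} For fixed $m$, every exponent above $3/4$ is attained for every $\beta$ (Theorem \ref{th:fixed}). For $\beta=m$, even $m\ge4$ and unnormalized rows, no smaller exponent than $3/4$ is possible (Theorem \ref{th:low}).

\paragraph{The role of the greedy rule} If the order within each sweep may depend arbitrarily on the iterates, there is no acceleration (Theorem \ref{th:low}). The upper bounds rest on a convexity property of Motzkin's rule.

\begin{table}[h]
\centering
\caption{Iterations per halving of the expected error. The lower bounds are for even $m\ge4$ and unnormalized rows, and hold for all constant $(\delta,\gamma)$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Setting & Iterations & Source\\ \hline
SKM, MSKM & any $\beta$, unit rows & $O(mL^2)$ & \cite{dhn,mskm}\\
SMSKM & any $\beta$ & $O(m\kappa^{7/8})$ & Theorem \ref{th:free}\\
Frozen SMSKM & any $\beta$ & $O(m\kappa^{5/6})$ & Theorem \ref{th:free}\\
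SMSKM & any $\beta$, any $a>3/4$ & $O_{m,a}(\kappa^{a})$ & Theorem \ref{th:fixed}\\
SMSKM & $\beta=m$ & $\Omega_m(\kappa^{3/4})$ & Theorem \ref{th:low}\\
Update \eqref{eq:upd} & adversarial sweeps & $\Omega_m(\kappa)$ & Theorem \ref{th:low}\\ \hline
\end{tabular}
\end{table}

\section{Technical Tools}\label{sec:tech}

\paragraph{Assumptions} The system \eqref{eq:lf} is consistent. By Hoffman's theorem \cite{hoffman} there is an $L$ with $d(x,P)\le L\|(Ax-b)^+\|$ for all $x$. We fix such an $L$ and a number $\lambda\ge\|A\|^2$, and we assume $\kappa:=\lambda L^2\ge1$, which is automatic if $P\ne\R^n$.

\paragraph{Sweeps and expectation} Sweep $\ell$ consists of the iterations $\ell m,\dots,\ell m+m-1$, which we call its steps $0,\dots,m-1$. At its start all rows are unused. In each step a uniformly random sample of $\min\{\beta,|U|\}$ rows is drawn from the set $U$ of unused rows. One of them is selected and becomes used. A \emph{rule} is any way of making this selection from the sample and the past. Let $j(i)$ be the step in which row $i$ is selected, and put
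\[
\theta_i=j(i)/m,\qquad w_i=\E\big[\tfrac12-\theta_i\big],
\]
where the expectation is conditional on the history before the sweep.

A rule \emph{favours} a set $I$ if it selects a row of $I$ whenever the sample contains one. Let $\bar w_q$ be the weight $w_i$ of the row of rank $q$ under the rule that follows a fixed ranking. It depends only on $q,m,\beta$. For $Y\in\R^m$ with sorted entries $Y_{[1]}\ge\dots\ge Y_{[m]}$, define
\[
\Phi(Y)=\sum\nolimits_q\bar w_qY_{[q]} .
\]

\begin{lemma}\label{lem:order}
Let $x^{(0)},\dots,x^{(m)}$ be the iterates of a sweep, and let $F_i=f_i(x^{(0)})$.
\begin{enumerate}
\item For every rule and every set $I$, $\sum_{i\in I}w_i\le\bar w_1+\dots+\bar w_{|I|}$. Equality holds if the rule favours $I$.
\item For every rule and every $Y$, $\langle w,Y\rangle\le\Phi(Y)$. Moreover, $\Phi(Y)$ is the maximum of $\langle v,Y\rangle$ over the permutations $v$ of $\bar w$. In particular $|\Phi(Y)-\Phi(\tilde Y)|\le\|Y-\tilde Y\|_1$.
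\item If the rule selects the largest residual at the current iterate, then
\[
\Phi(F)-\langle w,F\rangle\le2\,\E\sum\nolimits_i\Big(\max_jf_i(x^{(j)})-\min_jf_i(x^{(j)})\Big).
\]
If it selects the largest residual at $x^{(0)}$, then $\Phi(F)=\langle w,F\rangle$.
\end{enumerate}
\end{lemma}

\paragraph{Sweep variables} Put $S_j=1+\gamma+\dots+\gamma^{j-1}$ and
\[
t_j=S_j/S_m,\qquad \epsilon=1-\gamma^m,\qquad \eta=\delta S_m,\qquad h=\sqrt{\eta\lambda}.
\]
Replacing $(A,b,\delta)$ by $(\sqrt\eta A,\sqrt\eta\,b,1/S_m)$ changes neither the iterates nor the selections, and it multiplies $f$ by a constant. In the rest of this section and in Appendices 1 and 2 we use this scaling. Thus
\begin{align}\label{eq:scale}
\|A\|\le h,\qquad d(x,P)\le(\sqrt\kappa/h)\,\|(Ax-b)^+\|.
\end{align}
The state at the start of sweep $\ell$ is $y=x_{\ell m}$ and $u=\gamma S_m(x_{\ell m}-x_{\ell m-1})$. Define
\[
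r=Ay-b,\qquad \rho=r^+,\qquad s=Au,\qquad g=AA^T\rho,\qquad \chi_i=\one\{r_i>0\},
\]
\[
F_i=\tfrac12\rho_i^2,\qquad V_i=\rho_is_i,\qquad D_i=\chi_is_i^2-\rho_ig_i,\qquad W=\sum\nolimits_i\chi_is_i|s_i|,
\]
\[
\cE=\tfrac12\|u\|^2+f(y),\qquad \cL=\cE+\tfrac\epsilon2\langle y-\cP(y),u\rangle .
\]
Here $\cE$ is the energy, and $V_i$ and $D_i$ play the role of the first two time derivatives of $F_i$. A prime denotes the value at the start of the next sweep. The rows that change status are measured by
\[
X=\sum\nolimits_{i:\,\chi_i'\ne\chi_i}(r_i'-r_i)^2 .
\]

\begin{lemma}\label{lem:sweep}
There is an absolute constant $h_0>0$ such that the following holds for $h\le h_0$, $\epsilon\le h^2$ and every order of the rows in the sweep. We have $\|V\|_1=O(h\cE)$ and $\|D\|_1+|W|+X=O(h^2\cE)$, and:
\begin{enumerate}
\item[(a)] There is a vector $\omega$ with $\|\omega\|=O(h^2\sqrt\cE)$ and $|a_i^Tx^{(j)}-b_i-r_i-t_js_i|\le\omega_i$ for all $i$ and $0\le j\le m$. Also $\|s'-s+g\|=O(h^3\sqrt\cE)$.
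\item[(b)] $\|F'-F-V\|_1=O(h^2\cE)$ and $\|V'-V-D\|_1+\|D'-D\|_1=O(h^3\cE+X)$.
\item[(c)] $W'-W=X+O(h^3\cE)$.
\item[(d)] $\cE'-\cE=-\epsilon\|u\|^2+\sum_i(\frac12-\theta_i)D_i+O(h^3\cE+X)$.
\item[(e)] If also $\epsilon\sqrt\kappa\le h/4$, then $|\cL-\cE|\le\cE/8$ and
\[
\cL'-\cL\le-\tfrac\epsilon2\cE+\sum\nolimits_i(\tfrac12-\theta_i)D_i+O(h^3\cE+X).
\]
\end{enumerate}
\end{lemma}

\section{Sweeping Momentum Sampling Kaczmarz Motzkin (SMSKM) Method}\label{sec:main}

Algorithm \ref{alg} differs from MSKM only in keeping the set $U$. For $\beta=1$ it is random reshuffling. For $\beta=m$ it is Motzkin's method restricted to the unused rows.

\begin{algorithm}[h]
\caption{SMSKM$(A,b,x_0,\beta,\delta,\gamma)$}\label{alg}
\begin{algorithmic}
\STATE Set $x_{-1}=x_0$.
\FOR{$k=0,1,2,\dots$}
\STATE If $m$ divides $k$, set $U=\{1,\dots,m\}$.
\STATE Draw $\tau_k\subseteq U$ of size $\min\{\beta,|U|\}$ uniformly at random.
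\STATE Select $i^*=\argmax_{i\in\tau_k}(a_i^Tx_k-b_i)$, breaking ties by index, and remove $i^*$ from $U$.
\STATE $x_{k+1}=x_k-\delta(a_{i^*}^Tx_k-b_{i^*})^+a_{i^*}+\gamma(x_k-x_{k-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the \emph{frozen} variant, $i^*$ is selected by the residuals at the start of the sweep. The update still uses the current residual. This variant reads each row twice per sweep, whatever the value of $\beta$.

\subsection{Geometric Interpretation}
This subsection is only a guide to the proofs. By Lemma \ref{lem:sweep}(d), the order of a sweep adds about $\langle w,D\rangle$ to the expected energy. This term can be of size $h^2\cE$, while friction removes about $\epsilon\cE$. Acceleration needs $\epsilon\ll h^2$, so the contributions of different sweeps must cancel.

Since $D_\ell\approx V_{\ell+1}-V_\ell$, summation by parts turns their total into $-\sum_\ell\langle w_{\ell+1}-w_\ell,V_{\ell+1}\rangle$. Suppose that the violation of row $i$ overtakes that of row $i'$. Then $V_i>V_{i'}$, and the greedy rule moves $i$ forward and $i'$ back. The exchange therefore removes energy. The difficulty lies in near ties, where the order can change in every sweep and with either sign. The two upper bounds handle near ties in different ways.

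\subsection{Convergence Results for SMSKM Algorithm}
For an exponent $a\in(3/4,1)$ and a constant $c\in(0,1)$, we use the parameters
\begin{align}\label{eq:par}
\gamma=(1-c\,\kappa^{-a})^{1/m},\qquad \delta=(1-\gamma)\,\kappa^{1-a}/\lambda .
\end{align}

\begin{theorem}\label{th:free}
There is an absolute constant $c_0>0$ with the following property. Let \eqref{eq:lf} be consistent, $1\le\beta\le m$ and $0<c\le c_0$. Run Algorithm \ref{alg} with \eqref{eq:par} and $a=7/8$, or its frozen variant with $a=5/6$. Then for all $\ell\ge0$,
\[
\E[f(x_{\ell m})]\le2\exp\big(-c\,\kappa^{-a}\ell/6\big)f(x_0).
\]
\end{theorem}

\begin{theorem}\label{th:fixed}
For every $m$ and every $a\in(3/4,5/6]$ there is a constant $c_0(m,a)>0$ with the following property. Let \eqref{eq:lf} be consistent, $1\le\beta\le m$ and $0<c\le c_0(m,a)$. Then Algorithm \ref{alg} and its frozen variant, run with \eqref{eq:par}, satisfy for all $\ell\ge0$
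\[
\E[f(x_{\ell m})]\le5\exp\big(-c\,\kappa^{-a}\ell/12\big)f(x_0).
\]
\end{theorem}

Both theorems are proved in Appendix 2.

\begin{remark}
For unit rows one may take $\lambda=m$. For fixed $m$, Theorem \ref{th:fixed} then replaces the $L^2$ of \cite{dhn,mskm} by $L^{3/2+\nu}$ for any $\nu>0$. The bound of Theorem \ref{th:free} for Algorithm \ref{alg} is $m(\|A\|L)^{7/4}$. It improves on $mL^2$ when $L$ is large compared with $\|A\|^7$.
\end{remark}

The next corollary follows from $d(x,P)^2\le2L^2f(x)$, $f(x_0)\le\frac\lambda2d(x_0,P)^2$ and Markov's inequality. For rational data and $\varepsilon$ equal to the threshold of \cite{dhn,mskm}, it bounds the probability of not having a certificate of feasibility.

\begin{corollary}
Under the assumptions of Theorem \ref{th:free}, for every $\varepsilon>0$,
\[
\E[d(x_{\ell m},P)^2]\le2\kappa\,e^{-c\kappa^{-a}\ell/6}d(x_0,P)^2,\qquad
\mathbb P\Big(\max_i(a_i^Tx_{\ell m}-b_i)\ge\varepsilon\Big)\le\frac{4f(x_0)}{\varepsilon^2}\,e^{-c\kappa^{-a}\ell/6}.
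\]
\end{corollary}

\paragraph{Lower bounds} The systems in the next theorem have rows of norm less than one, some of which may be zero.

\begin{theorem}\label{th:low}
Let $m\ge4$ be even. There is a constant $c_1(m)>0$ such that the following holds for all $\kappa\ge648m^2$, $\delta>0$ and $0\le\gamma<1$.
\begin{enumerate}
\item There are a consistent system with $m$ rows, $n\le2$, $\|A\|\le1$ and $L^2\le\kappa$, and a point $x_0\notin P$, on which Algorithm \ref{alg} with $\beta=m$ behaves as follows. Either $f(x_{\ell m})\ge f(x_0)/4$ for all $\ell\le c_1\kappa^{3/4}$, or $f(x_{\ell m})$ does not tend to zero.
\item If the order of the rows in each sweep is chosen by an adversary, the same holds with $c_1\kappa$ in place of $c_1\kappa^{3/4}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix 3. By part 1, Theorem \ref{th:fixed} is false for $a<3/4$, even if \eqref{eq:par} is replaced by any other choice of constant parameters depending on $m$, $\lambda$ and $L$.

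\section{Conclusion}\label{sec:conc}
Constant heavy ball momentum accelerates the Kaczmarz-Motzkin iteration for consistent linear inequalities, for every sample size, once each row is used once per sweep. For fixed even $m\ge4$, unnormalized rows and $\beta=m$, the best exponent of the Hoffman constant is $3/2$. Three questions remain.

\paragraph{Large systems} With constants independent of $m$, we prove the exponents $7/8$ and $5/6$. We do not know whether $3/4$ can be approached.

\paragraph{Sharper lower bounds} Theorem \ref{th:low} does not cover normalized rows or $\beta<m$. The randomness of smaller samples may allow a better exponent.

\paragraph{Parameter tuning} The choice \eqref{eq:par} needs a bound on $L$, and we have not optimized the constants. An adaptive choice and a numerical study are left for future work.

\section*{Appendix 1}

\paragraph{Proof of Lemma \ref{lem:order}}
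Consider a sweep over $N$ rows under a fixed ranking. Let $H(N,q)$ be the expected sum of the steps in which the top $q$ rows are selected. Then
\[
\bar w_1+\dots+\bar w_q=q/2-H(m,q)/m,\qquad 0\le H(N,q+1)-H(N,q)\le N-1 .
\]
Call a step a \emph{hit} if its sample meets a distinguished set of $q$ unused rows. The probability of a hit depends only on $N$, $q$ and $\beta$. Conditioning on the first step gives
\begin{align}\label{eq:H}
H(N,q)=\E\,\psi_N(q-\one_{\rm hit}),\qquad \psi_N(q):=q+H(N-1,q).
\end{align}
The increments of $\psi_N$ lie in $[0,m]$.

Let $U_j$ be the set of unused rows before step $j$. Given distinguished sets $I_j\subseteq U_j$, each determined before the sample of step $j$ is drawn, put $c_j=|I_j|$ and
\[
M_j=c_1+\dots+c_j+H(m-j,c_j).
\]
Then $M_0=H(m,c_0)$, $M_m=c_1+\dots+c_m$ and $M_{j+1}-M_j=\psi_{m-j}(c_{j+1})-H(m-j,c_j)$.

\emph{Part 1.} Take $I_j=I\cap U_j$, so that $M_m=\sum_{i\in I}j(i)$. We have $c_{j+1}\ge c_j-\one_{\rm hit}$, with equality if the rule favours $I$. By \eqref{eq:H}, $\E M_m\ge H(m,|I|)$, with equality in that case.

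\emph{Part 2.} Apply part 1 to the sets of the $q$ largest entries of $Y$ and sum by parts, using equality for $q=m$. This gives $\langle w,Y\rangle\le\Phi(Y)$. Every permutation of $\bar w$ is the weight vector of a fixed ranking, which gives the maximum formula. Finally $|\bar w_q|\le1/2$.

\emph{Part 3.} For $\vartheta\ge0$ let $I^\vartheta=\{i:F_i>\vartheta\}$. Then
\[
\Phi(F)-\langle w,F\rangle=\frac1m\int_0^\infty\Big(\E\sum_{i\in I^\vartheta}j(i)-H(m,|I^\vartheta|)\Big)\,d\vartheta .
\]
The frozen rule favours every $I^\vartheta$, so for it the integrand vanishes.

For the other rule, let $n_\vartheta$ be the number of rows for which $f_i(x^{(j)})$ takes both a value $>\vartheta$ and a value $\le\vartheta$ during the sweep. Take
\[
I_j=\{i\in U_j: f_i(x^{(l)})>\vartheta\text{ for all }l\le j\}.
\]
Call a hit a \emph{mistake} if the selected row is not in $I_j$. Such a row has $f_i(x^{(j)})>\vartheta$, because its residual is the largest in the sample. It is therefore counted in $n_\vartheta$. Each row is selected once, so there are at most $n_\vartheta$ mistakes. Since $c_{j+1}\le c_j-\one_{\rm hit}+\one_{\rm mistake}$, \eqref{eq:H} gives $\E M_m\le H(m,|I^\vartheta|)+m\,\E n_\vartheta$. Also $|I^\vartheta\cap U_j|\le c_j+n_\vartheta$, so $\sum_{i\in I^\vartheta}j(i)\le M_m+mn_\vartheta$. The integrand is thus at most $2m\,\E n_\vartheta$, and $\int n_\vartheta\,d\vartheta$ is the sum in the statement. \qed

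\paragraph{Proof of Lemma \ref{lem:sweep}}
Scale $x$ and $b$ so that $\cE=1$; if $\cE=0$, nothing moves. Then $\|\rho\|=O(1)$, $\|s\|=O(h)$ and $\|g\|=O(h^2)$, which gives the bounds on $V$, $D$ and $W$. Let $z_i=(a_i^Tx^{(j(i))}-b_i)^+$. Unrolling \eqref{eq:upd} gives
\begin{align}\label{eq:unroll}
x^{(j)}=y+t_ju+\xi_j,\qquad \xi_j=-\sum_{j(i)<j}t_{j-j(i)}z_ia_i,\qquad u'=(1-\epsilon)u-\sum_i\gamma^{m-j(i)}z_ia_i .
\end{align}
Note that $S_m\ge m/2$, $|t_j-j/m|\le2\epsilon$ and $1-\epsilon\le\gamma^j\le1$ for $0\le j\le m$.

\emph{(a)} We have $\xi_{j+1}-\xi_j=-S_m^{-1}\sum_{j(i)\le j}\gamma^{j-j(i)}z_ia_i$, which has norm at most $h\|z\|/S_m$. Put $\omega_i=\sum_{j<m}|a_i^T(\xi_{j+1}-\xi_j)|$. Then $|a_i^T\xi_j|\le\omega_i$ for all $j$, and the triangle inequality gives $\|\omega\|\le2h^2\|z\|$. Since $|z_i-\rho_i|\le|s_i|+\omega_i$, for small $h$ we get
\[
\|z\|=O(1),\qquad\|\omega\|=O(h^2),\qquad\|z-\rho\|=O(h).
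\]
By \eqref{eq:unroll}, $u'=(1-\epsilon)u-A^Tz+O(h^3)$. Multiplying by $A$ gives $s'=s-g+O(h^3)$.

Put $d=r'-r$, so that $\|d-s\|=O(h^2)$ and $X\le\|d\|^2=O(h^2)$. Put $o_i=|\chi_i'-\chi_i|$. For $0\le t\le1$,
\begin{align}\label{eq:kink}
(r_i+td_i)^+=\rho_i+t\chi_id_i+O(o_i|d_i|).
\end{align}

\emph{(b)} The first bound follows from $F_i'-F_i=\rho_id_i+O(d_i^2)$. For the second, write $V_i'-V_i=(\rho_i'-\rho_i)s_i+\rho_i'(s_i'-s_i)$ and use \eqref{eq:kink} and (a). For the third,
\[
|D_i'-D_i|\le o_is_i^2+|s_i'^2-s_i^2|+|\rho_i'-\rho_i||g_i'|+\rho_i|g_i'-g_i| ,
\]
where $\|\rho'-\rho\|=O(h)$ and $\|g'-g\|=O(h^3)$. In each case, sum over $i$ with the Cauchy--Schwarz inequality.

\emph{(c)} Replacing $s$ by $d$ in $W$, and $s'$ by $d$ in $W'$, changes each by $O(h^3)$. If $\chi_i'\ne\chi_i$, then $\chi_i'-\chi_i$ has the sign of $d_i$. Hence $W'-W=\sum_i(\chi_i'-\chi_i)d_i|d_i|+O(h^3)=X+O(h^3)$.

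\emph{(d)} By (a), the vector with entries $z_i-(r_i+\theta_id_i)^+$ has norm $O(h^2)$. With \eqref{eq:kink} this gives
\begin{align*}
\tfrac12\|u'\|^2-\tfrac12\|u\|^2&=-\epsilon\|u\|^2-\langle s,z\rangle+\tfrac12\|A^Tz\|^2+O(h^3)\\
&=-\epsilon\|u\|^2-\langle s,\rho\rangle-\sum\nolimits_i\theta_i\chi_is_i^2+\tfrac12\langle\rho,g\rangle+O(h^3+X).
\end{align*}
Next, $d=s+A\xi_m$ and $\xi_m=-\sum_i(1-\theta_i)\rho_ia_i+O(h^2)$. Integrating \eqref{eq:kink} gives
\begin{align*}
f(y')-f(y)&=\langle\rho,d\rangle+\tfrac12\sum\nolimits_i\chi_id_i^2+O(X)\\
&=\langle\rho,s\rangle-\sum\nolimits_i(1-\theta_i)\rho_ig_i+\tfrac12\sum\nolimits_i\chi_is_i^2+O(h^3+X).
\end{align*}
The sum of the two identities is (d).

\emph{(e)} Let $Z=\langle y-\cP(y),u\rangle$. By \eqref{eq:scale}, $\epsilon|Z|\le(\epsilon\sqrt\kappa/h)\|\rho\|\|u\|\le\cE/4$, which gives the first claim. The map $y\mapsto y-\cP(y)$ is nonexpansive, so
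\[
Z'-Z\le\|y'-y\|\|u'\|-\epsilon Z-\sum\nolimits_i\gamma^{m-j(i)}z_i\,a_i^T(y-\cP(y)).
\]
The first term is $\|u\|^2+O(h)$. In the sum, $z_i\ge0$, $a_i^T(y-\cP(y))\ge r_i$ and $z_ir_i\ge z_i^2-z_i(|s_i|+\omega_i)$. Hence
\[
Z'-Z\le\|u\|^2-\|\rho\|^2+\cE/4+O(h).
\]
Multiply by $\epsilon/2$, add (d), and use $\|u\|^2+\|\rho\|^2=2\cE$ and $\epsilon h\le h^3$. \qed

\section*{Appendix 2}

Under \eqref{eq:par} we have $\epsilon=c\kappa^{-a}$ and $h^2=c\kappa^{1-2a}$. Put $p=2a/(2a-1)>2$. Then
\begin{align}\label{eq:small}
h\le\sqrt c,\qquad\epsilon\le h^2,\qquad\epsilon\sqrt\kappa=\sqrt c\,h,\qquad h^p=c^{p/2-1}\epsilon .
\end{align}
So all of Lemma \ref{lem:sweep} applies when $c$ is small. Let $\E_\ell$ denote expectation conditional on the history before sweep $\ell$. Part (e) gives
\begin{align}\label{eq:master}
\E_\ell[\cL']\le\cL-\tfrac\epsilon2\cE+\langle w,D\rangle+O(h^3\cE+\E_\ell X).
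\end{align}

\paragraph{Proof of Theorem \ref{th:free}}
We bound $\langle w,D\rangle$ by a second difference of the convex function $\Phi$ over a long lag. Fix an integer $1\le K\le1/h$ and define the following functions of the state:
\[
Y(t)=F+tV+\tfrac{t^2}2D,\qquad \cC=\frac1{K^2}\sum_{t=0}^{K-1}\big[\Phi(Y(t))-\Phi(Y(t-K))\big].
\]
Since $\|Y(t)-Y(t-K)\|_1=O(Kh\cE)$ for these $t$, we have $|\cC|=O(h\cE)$. For $|t|\le K$, Lemma \ref{lem:sweep}(b) shows that
\[
Y'(t)-Y(t+1)=(F'-F-V-\tfrac12D)+t(V'-V-D)+\tfrac{t^2}2(D'-D)
\]
has $\ell_1$ norm $O(h^2\cE+K^2(h^3\cE+X))$. Replacing $Y'(t)$ by $Y(t+1)$ in $\cC'$ and telescoping, we obtain
\begin{align}\label{eq:C}
\cC'-\cC=\frac{\Phi(Y(K))+\Phi(Y(-K))-2\Phi(F)}{K^2}+O\Big(\frac{h^2\cE}K+K(h^3\cE+X)\Big).
\end{align}

By Lemma \ref{lem:order}(2), $\Phi(Y(\pm K))\ge\langle w,Y(\pm K)\rangle$. By Lemma \ref{lem:sweep}(a), the oscillation of $f_i$ during the sweep is at most $2(\rho_i+|s_i|+\omega_i)(|s_i|+\omega_i)$, and these terms sum to $O(h\cE)$. So Lemma \ref{lem:order}(3) gives $\Phi(F)\le\langle w,F\rangle+O(\iota h\cE)$, where $\iota=1$ for Algorithm \ref{alg} and $\iota=0$ for the frozen variant. Since $Y(K)+Y(-K)-2F=K^2D$, the first fraction in \eqref{eq:C} is at least $\langle w,D\rangle-O(\iota h\cE/K^2)$.

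Let $\Lambda=\cL-\cC-C_1KW$. Choose the absolute constant $C_1$ so large that, by Lemma \ref{lem:sweep}(c), the last term absorbs the multiples of $X$ in \eqref{eq:master} and \eqref{eq:C}. Then
\[
\E_\ell[\Lambda']\le\Lambda-\tfrac\epsilon2\cE+O\Big(\frac{\iota h}{K^2}+\frac{h^2}K+Kh^3\Big)\cE .
\]
Take $K=\lceil h^{-2/3}\rceil$ if $\iota=1$, and $K=\lceil h^{-1/2}\rceil$ if $\iota=0$. The error factor is then $O(h^{7/3})$ or $O(h^{5/2})$, which is $O(h^p)$ in both cases. By \eqref{eq:small}, it is at most $\epsilon/4$ when $c$ is small. Also $|\Lambda-\cE|\le(\frac18+O(h))\cE\le\cE/3$. Therefore $\E_\ell[\Lambda']\le(1-\epsilon/6)\Lambda$. Since $u_0=0$,
\[
\E[f(x_{\ell m})]\le\tfrac32\E[\Lambda_\ell]\le\tfrac32(1-\epsilon/6)^\ell\Lambda_0\le2(1-\epsilon/6)^\ell f(x_0).\qquad\qed
\]

\paragraph{Proof of Theorem \ref{th:fixed}}
In this proof, constants may depend on $m$ and $a$. Let $\nu=3-p\in(0,1/2]$ and $T=\lfloor h^{\nu-1}\rfloor$. Consider a window of $T$ consecutive sweeps, numbered from $0$, and scale so that $\cE_0=1$. By Lemma \ref{lem:sweep}(d), $\frac12\le\cE_\ell\le2$ throughout the window. By parts (a) and (c) of that lemma,
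\begin{align}\label{eq:rec}
r_{\ell+1}-r_\ell=s_\ell+O(h^2),\qquad s_{\ell+1}-s_\ell=-g_\ell+O(h^3),\qquad\sum\nolimits_{\ell<T}X_\ell=O(h^2).
\end{align}
Let $w^*_\ell$ give the weight $\bar w_q$ to the row with the $q$-th largest entry of $r_\ell$, with ties broken by index. Put $\cC^*_\ell=\langle w_\ell^*,V_\ell\rangle$. We show that along every realization
\begin{align}\label{eq:claim}
\sum\nolimits_{\ell<T}\langle w_\ell,D_\ell\rangle\le\cC^*_T-\cC^*_0+O(h^2).
\end{align}

\emph{Step 1: polynomial approximation.} Call a sequence on $\{0,\dots,T\}$ \emph{simple} if this set splits into $O(1)$ intervals on each of which every coordinate is a polynomial in $\ell$ of degree $O(1)$. Positive parts, linear images and partial sums of simple sequences are simple. Define $\bar r^{\,0}_\ell=r_0$ and
\[
\bar g^{\,q}_\ell=AA^T(\bar r^{\,q}_\ell)^+,\qquad\bar s^{\,q}_\ell=s_0-\sum\nolimits_{l<\ell}\bar g^{\,q}_l,\qquad\bar r^{\,q+1}_\ell=r_0+\sum\nolimits_{l<\ell}\bar s^{\,q}_l .
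\]
Let $\Delta_q=\max_\ell\|r_\ell-\bar r^{\,q}_\ell\|$. By \eqref{eq:rec}, $\Delta_0=O(1)$ and
\[
\Delta_{q+1}\le T^2h^2\Delta_q+O(T^2h^3+Th^2)\le h^{2\nu}\Delta_q+O(h).
\]
Taking $q=\lceil1/(2\nu)\rceil$ gives simple sequences $\bar r,\bar s,\bar g$ with
\begin{align}\label{eq:approx}
r-\bar r=O(h),\qquad s-\bar s=O(h^2),\qquad g-\bar g=O(h^3).
\end{align}

A first consequence is that, for each row $i$ and each constant $B'$,
\begin{align}\label{eq:zone}
\sum\nolimits_{\ell<T}s_{\ell,i}^2\,\one\{|r_{\ell,i}|\le B'h\}=O(h^2).
\end{align}
To see this, fix a large constant $C$ and split the window into $O(1)$ intervals on which $|\bar s_i|\le Ch^2$, or $\bar s_i>Ch^2$, or $\bar s_i<-Ch^2$. Intervals of the first kind contribute $O(Th^4)$. On the others, $r_i$ is monotone with increments of size at least $|s_{\ell,i}|/2$. So the $|s_{\ell,i}|$ with $|r_{\ell,i}|\le B'h$ sum to $O(h)$, and each of them is $O(h)$.

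\emph{Step 2: classes.} Let $B$ be a large constant. Split the window into $O(1)$ intervals $J$ such that three things are constant on $J$ for every pair $i,i'$: the position of $\bar r_i-\bar r_{i'}$ relative to $\pm Bh$, the position of $\bar s_i-\bar s_{i'}$ relative to $\pm Bh^2$, and the sign of $\bar g_i-\bar g_{i'}$. On $J$, call $i,i'$ \emph{close} if
\[
|\bar r_i-\bar r_{i'}|\le Bh\quad\text{and}\quad|\bar s_i-\bar s_{i'}|\le Bh^2 .
\]
The \emph{classes} of $J$ are the connected components of this relation. For $i,i'$ in one class we have $r_i-r_{i'}=O(h)$ and $s_i-s_{i'}=O(h^2)$ on $J$. We claim that
\begin{align}\label{eq:class}
V_{\ell,i}-V_{\ell,i'}=O(h^2)\ \ (\ell\in J),\qquad\sum\nolimits_{\ell\in J}|D_{\ell,i}-D_{\ell,i'}|=O(h^2).
\end{align}
The first bound is immediate. For the second,
\[
|D_i-D_{i'}|\le|\chi_i-\chi_{i'}|s_i^2+O(h^3)+O(|g_i-g_{i'}|).
\]
If $\chi_i\ne\chi_{i'}$, then $|r_i|=O(h)$, so \eqref{eq:zone} handles the first term. As $\bar g_i-\bar g_{i'}$ has constant sign, \eqref{eq:approx} gives
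\[
\sum\nolimits_J|g_i-g_{i'}|\le\Big|\sum\nolimits_J(g_i-g_{i'})\Big|+O(Th^3).
\]
By \eqref{eq:rec}, the sum on the right is, up to sign and $O(h^2)$, the change of $s_i-s_{i'}$ over $J$. That change is $O(h^2)$.

\emph{Step 3: rows of different classes rarely meet.} Call $i,i'$ \emph{separated} in a sweep if $|r_i-r_{i'}|>|s_i-s_{i'}|+C_2h^2$ at its start. By Lemma \ref{lem:sweep}(a), we can fix $C_2$, independently of $B$, so that separated rows have the same strict order of residuals at $x^{(0)},\dots,x^{(m)}$ in every realization of that sweep. Call a sweep in $J$ \emph{special} if two rows of different classes are not separated in it.

There are $O(1)$ special sweeps. Indeed, let $i,i'$ not be close. If $|\bar r_i-\bar r_{i'}|>Bh$ on $J$, the rows are separated throughout $J$ when $B$ is large. Otherwise we may assume that $\bar s_i-\bar s_{i'}>Bh^2$ on $J$. Put $\phi=r_i-r_{i'}$ and $\sigma=s_i-s_{i'}$. For large $B$, \eqref{eq:rec} and \eqref{eq:approx} give
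\[
\phi_{\ell+1}-\phi_\ell\ge\tfrac34\sigma_\ell,\qquad|\sigma_{\ell+1}-\sigma_\ell|\le\sigma_\ell/100,\qquad C_2h^2\le\sigma_\ell/4 .
\]
If the rows are not separated in sweep $\ell$, then $\phi_\ell\ge-\frac54\sigma_\ell$. It follows that $\phi>\frac54\sigma$ from sweep $\ell+4$ to the end of $J$. So the pair fails to be separated at most four times in $J$.

\emph{Step 4: runs.} Let $\ell_1,\dots,\ell_2$ be a maximal run of non-special sweeps in $J$. During the run, two rows of different classes keep their order. Sort the rows by $r_\ell$ and cut the list into maximal blocks of consecutive rows of one class. The blocks and their order are the same for all $\ell$ in the run.

Rows in different blocks are strictly ordered throughout the sweep, in every realization. For rows of one class this holds because a row of another class lies between them. So the rule favours every union of top blocks. By Lemma \ref{lem:order}(1), the total weight of each class is the same under $w_\ell$ and $w^*_\ell$, and it is constant during the run.

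Now use \eqref{eq:class}, then Lemma \ref{lem:sweep}(b) with \eqref{eq:rec}, then \eqref{eq:class} again:
\[
\sum_{\ell=\ell_1}^{\ell_2-1}\langle w_\ell,D_\ell\rangle
=\sum_{\ell=\ell_1}^{\ell_2-1}\langle w^*_{\ell_1},D_\ell\rangle+O(h^2)
=\langle w^*_{\ell_1},V_{\ell_2}-V_{\ell_1}\rangle+O(h^2)
=\cC^*_{\ell_2}-\cC^*_{\ell_1}+O(h^2).
\]
There remain $O(1)$ sweeps, namely the special ones and the last one of each run. For each of these, $\langle w_\ell,D_\ell\rangle=O(h^2)$, and by Lemma \ref{lem:sweep}(b)
\[
\cC^*_{\ell+1}-\cC^*_\ell=\langle w^*_{\ell+1}-w^*_\ell,F_{\ell+1}-F_\ell\rangle+O(h^2).
\]
The inner product is non-negative, because $w^*_\ell$ maximizes $\langle v,F_\ell\rangle$ over the permutations $v$ of $\bar w$, and likewise for $\ell+1$. Adding all contributions proves \eqref{eq:claim}.

\emph{Step 5: contraction.} Let $\Lambda=\cL-\cC^*$. It is a function of the state, and $|\Lambda-\cE|\le\cE/3$ for small $c$. Sum \eqref{eq:master} over the window and use \eqref{eq:rec} and \eqref{eq:claim}:
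\[
\E_0[\Lambda_T]\le\Lambda_0-\tfrac14\epsilon T\cE_0+O(h^2)\cE_0 .
\]
By \eqref{eq:small}, $h^2/T\le2h^p=2c^{p/2-1}\epsilon$. For small $c$ the last term is thus at most $\frac18\epsilon T\cE_0$, and $\E_0[\Lambda_T]\le(1-\epsilon T/12)\Lambda_0$. We iterate over windows. Inside a window the energy at most doubles, and $\epsilon T\le1$. Hence
\[
\E[f(x_{\ell m})]\le4e^{1/12}e^{-\epsilon\ell/12}f(x_0)\le5e^{-\epsilon\ell/12}f(x_0).\qquad\qed
\]

\section*{Appendix 3}

\paragraph{Proof of Theorem \ref{th:low}, part 1}
We use the original scaling, with $\Gamma=\gamma^m=1-\epsilon$, $\eta=\delta S_m$ and $y_\ell=x_{\ell m}$. Systems with fewer than $m$ rows are padded with copies of $0\le1$.

Suppose that in every sweep only the first selected row, say $i$, can have a positive residual when it is selected. Then by \eqref{eq:unroll} each sweep moves along the segment from $y_\ell$ to $y_{\ell+1}$, and
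\begin{align}\label{eq:hb}
y_{\ell+1}=y_\ell+\Gamma(y_\ell-y_{\ell-1})-\eta(a_i^Ty_\ell-b_i)^+a_i,\qquad y_{-1}=y_0 .
\end{align}
For $\beta=m$, a row that is the only one with a non-negative residual at $y_\ell$ is selected first. Put $c_2=1/(20(10m)^3)$.

\emph{Case 1: $\epsilon\ge c_2\eta^{3/2}$.} Take the row $\kappa^{-1/2}x\le0$ in $\R$, and $x_0=1$. While $y_\ell>0$, \eqref{eq:hb} gives $0\le y_\ell-y_{\ell+1}\le(\eta/\kappa)\min\{\ell+1,1/\epsilon\}$. Hence
\begin{align}\label{eq:slow}
y_\ell\ge\tfrac12\quad\text{for}\quad\ell\le\max\Big\{\sqrt{\frac{\kappa}{2\eta}},\ \frac{\kappa\epsilon}{2\eta}\Big\}.
\end{align}
The geometric mean of the two terms is at least $\frac12\sqrt{c_2}\,\kappa^{3/4}$.

\emph{Case 2: $\eta\ge4m^2$.} Then $\delta\ge4m$. Take $m/2$ copies of each of $\pm x/\sqrt m\le0$, and $x_0=1$. Here $\|A\|=1$ and $L^2=2$. While a violated row is available,
\[
x_{k+1}=(1+\gamma-\delta/m)x_k-\gamma x_{k-1}.
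\]
By induction the signs alternate, $|x_k|$ does not decrease, and an unused violated row is always available.

\emph{Case 3: $\epsilon<c_2\eta^{3/2}$ and $\eta<4m^2$.} We construct a periodic orbit between two walls, and then a third row that launches the iterate onto it from rest.

Let $N=\lceil8m/\sqrt\eta\rceil$. Then $4\le N\le10m/\sqrt\eta$ and $\epsilon\le1/(20N^3)$. For $\vartheta\in[\pi/(N+\frac12),\pi/N]$, define $\alpha$ by
\[
\alpha\eta=1+\Gamma-2\sqrt\Gamma\cos\vartheta=(1-\sqrt\Gamma)^2+4\sqrt\Gamma\sin^2(\vartheta/2).
\]
The right side lies between $2/(N+1)^2$ and $10/N^2$. Therefore $1/(72m^2)\le\alpha\le1/3$.

\emph{The orbit.} Consider \eqref{eq:hb} in $\R$ for the wall $\sqrt\alpha\,x\le0$, with consecutive values $\phi_0=0$ and $\phi_1=1$. Then
\[
\phi_\ell=\Gamma^{(\ell-1)/2}\frac{\sin\ell\vartheta}{\sin\vartheta}\quad(0\le\ell\le N+1),\qquad\phi_N\ge0>\phi_{N+1}.
\]
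Put $v=\phi_N-\phi_{N+1}$. For $\ell\ge N$ the displacement in sweep $\ell$ is $-v\Gamma^{\ell-N}$. At $\vartheta=\pi/N$ we have $v=\Gamma^{N/2}$, so $v\Gamma^{3N}<1$. At $\vartheta=\pi/(N+\frac12)$ we have $v\ge\Gamma^{N/2}/\cos(\vartheta/2)$, and
\[
\Gamma^{4N}\ge1-\frac1{5N^2}\ge1-\frac2{(2N+1)^2}\ge\cos\frac\vartheta2 ,
\]
so $v\Gamma^{3N}\ge1$. By continuity we can fix $\vartheta$ with $v\Gamma^{3N}=1$.

Add the opposite wall $\sqrt\alpha\,(\phi_{4N}-x)\le0$. The orbit reaches it at the start of sweep $4N$ and has displacement $-1$ in that sweep. By symmetry $\phi_{\ell+4N}=\phi_{4N}-\phi_\ell$, so the orbit is periodic. In each sweep, either one wall has a non-negative residual at the start and the other is strictly satisfied throughout, or neither wall is violated at any step. So \eqref{eq:hb} is valid.

\emph{The launch.} Place the walls in the first coordinate of $\R^2$. Add a third row $\sqrt\alpha\,(1,-M)/\sqrt{1+M^2}$ with $M\ge1$. Start at rest with this row violated, and number the first sweep $N+1$.

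While the signed distance $\zeta_\ell$ to this row's boundary is positive, it obeys the same linear recursion as $\phi_\ell$, with $\zeta_N=\zeta_{N+1}$. It is then a multiple of $\Gamma^{\ell/2}\sin(\ell\vartheta+\text{const})$. Since $(N+1)\vartheta>\pi>\vartheta$, it cannot be positive at $N+2$ consecutive indices. So the row is satisfied by the start of sweep $2N+1$. Up to then the motion is in the direction $(-1,M)$, and the length of each displacement is at least $\Gamma$ times that of the previous one.

Choose the initial violation so that the first coordinate has displacement $-v\Gamma^{N+1}$ in sweep $2N+1$. Choose $x_0$ so that this coordinate equals $\phi_{2N+1}$ at the start of that sweep. Its earlier displacements are no longer than those of the orbit. It therefore stays in $[\phi_{2N+1},\phi_{N+1}]$, strictly between the walls.

After sweep $2N+1$, the second coordinate has gained at least $Mv\Gamma^{N+1}$ since the start of that sweep, and it never decreases. The orbit is bounded and does not depend on $M$. For large $M$ the third row thus stays strictly satisfied, and the first coordinate follows the orbit forever. Hence $f(x_{\ell m})\not\to0$.

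Finally, $\|A\|^2\le3\alpha\le1$. Let $d_1$ and $d_3$ be the distances of a point to the slab between the walls and to the third half-plane. Moving along the first axis and then along the second reaches $P$ after a distance of at most
\[
d_1+\sqrt2(d_1+d_3)\le3(d_1^2+d_3^2)^{1/2}.
\]
So the Hoffman bound holds with $L^2=9/\alpha\le648m^2$. \qed

\paragraph{Proof of Theorem \ref{th:low}, part 2}
Take $\lambda=1$, so that $h^2=\eta$. Let $h_1\le h_0$ be a small constant, and let $c_3\le c_2h_1$ be sufficiently small. If $\epsilon\ge c_3\eta$, then \eqref{eq:slow} gives the claim. If $\epsilon<c_3\eta$ and $h>h_1$, then $\epsilon<c_2\eta^{3/2}$, and the adversary uses the greedy order of Case 2 or Case 3.

It remains to treat $\epsilon<c_3h^2$ with $h\le h_1$. Take the rows $\pm x/\sqrt2\le0$ and $x_0=1$. In the scaling of Section \ref{sec:tech} the rows are $\pm\mu$, where $\mu=h/\sqrt2$. Only a violated row has $D_i\ne0$, and for it $D_i=\mu^2(u^2-\mu^2y^2)$. The adversary selects this row first if $D_i>0$, and last otherwise. Since $m\ge4$,
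\[
\sum\nolimits_i(\tfrac12-\theta_i)D_i\ge\tfrac14\|D\|_1 .
\]

By Lemma \ref{lem:sweep}(a), each sweep rotates $(\mu y,u)$ by the angle $\mu$, up to an error $O(h^2\sqrt\cE)$. During $T=\lceil2\pi/\mu\rceil$ sweeps, this point therefore stays within $O(h\sqrt{\cE_0})$ of a uniform rotation. In a constant fraction of these sweeps $|\mu y|\ge2|u|$, and then $\|D\|_1\ge\mu^2\cE$ and $f(y)\ge\cE/2$. By Lemma \ref{lem:sweep}(c) and (d), for absolute constants $c_4,C>0$,
\[
\cE_T-\cE_0\ge\big(c_4h-C\epsilon/h-Ch^2\big)\cE_0>0
\]
when $h_1$ and $c_3$ are small. The same holds in every later window of $T$ sweeps, so $f(x_{\ell m})\not\to0$. \qed

\end{document}
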